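# Superexpressive networks of nearly linear size and bounded depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** A family of activations is *superexpressive* if, for each $d$, the functions computed by one finite architecture are dense in $C([0,1]^d)$. For continuous activations such as $\{\sin,\arcsin\}$, the published architectures have about $d^2$ neurons. We prove that every superexpressive family admits, for every $r$, such an architecture with depth $O(r)$ and $O(d^{1+2^{-r}})$ neurons and connections. Thus any exponent above 1 is attained at a depth independent of $d$, and linear size is attained at depth $O(\log\log d)$. For a suitable analytic sigmoid, three hidden layers with $O(d^{3/2}\log d)$ neurons already suffice. We also prove that continuous activations require at least $2d-2$ hidden neurons, about twice the minimum for discontinuous ones.

## 1. Introduction

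Some activation functions make a single finite network a universal approximator: the target and the accuracy affect only the weights. Maiorov & Pinkus (1999) constructed a complicated analytic sigmoid with this property. Yarotsky (2021) called the property superexpressiveness and found elementary examples.

**Theorem 1** (Yarotsky, 2021). *The families $\{\sigma_1,\lfloor\cdot\rfloor\}$, $\{\sin,\arcsin\}$ and $\{\sigma_3\}$ are superexpressive. Here $\sigma_1$ is any function that is analytic and non-polynomial on some interval, and $\sigma_3$ is an explicit piecewise elementary $C^1$ sigmoid. The $d$-input architectures have bounded depth. They have $O(d)$ neurons and connections for the first family, and $O(d^2)$ for the other two.*

The difference in size comes from continuity. With the floor function, one rounds each coordinate and combines the results into the address of a small cube. A continuous staircase has ramps, and one coordinate on a ramp spoils the address. The Kolmogorov Superposition Theorem (KST) therefore computes $2d+1$ addresses, each from its own $d$ univariate functions.

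The quadratic cost persists in later work. Zhang et al. (2022) use one elementary continuous activation, with width $36d(2d+1)$ and depth 11. Maiti et al. (2024) obtain $O(d)$ distinct parameters by evaluating subnetworks repeatedly, which still takes about $d^2$ neuron evaluations. Cheng et al. (2026) reach the optimal count of $d+1$ neurons, but with a discontinuous activation or with error measured in $L^p$. In their comparison table, every uniform approximator with continuous activations is quadratic.

In this paper we show that the excess of the size exponent over 1 decays exponentially with depth, for every superexpressive family (Section 2). For example, $\{\sin,\arcsin\}$-networks of size $O(d^{1+\delta})$ and depth $O(\log(1/\delta))$ are universal for each $\delta\in(0,1/2]$. In Section 3 we prove the lower bound $2d-2$.

Several ingredients are borrowed. The category argument follows Kahane (1975), and our separation property is related to the uniformly separating families of Sternfeld (1978). The shape of our circuit comes from recursive superconcentrators and from the codes of Spielman (1996). The schedule for merging layers imitates parallel maximum finding (Valiant, 1975), which Safran et al. (2024) brought to ReLU networks approximating the maximum.

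## 2. Superexpressive networks of small size and depth

A network is a directed acyclic graph. Each hidden neuron applies its activation to an affine combination of its incoming signals, and the output neuron is affine. Partially defined activations must receive arguments in their domains. The *size* is the number of neurons plus the number of connections. The *depth* is the largest number of hidden neurons on a path. We write $I=[0,1]$ and use $\|\cdot\|$ for the maximum norm.

**Definition 1.** A $d$-input architecture with fixed activations is *superexpressive* if, by varying its weights, it approximates every $f\in C(I^d)$ uniformly with any accuracy. A finite family of activations is superexpressive if it provides such an architecture for each $d$.

By a *superposition* we mean a network in which each hidden neuron has its own continuous activation $\mathbb R\to\mathbb R$, possibly the identity.

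**Theorem 2** (KST; Kolmogorov, 1957). *Every $f\in C(I^b)$ equals $\sum_{i=1}^{2b+1}g_i\big(\sum_{j=1}^b\phi_{ij}(x_j)\big)$ for some continuous univariate $g_i,\phi_{ij}$.*

So any continuous function of $b$ variables is computed at a hidden neuron of a superposition of size $O(b^2)$ and depth 3. Our main result is the following.

**Theorem 3.** *Suppose that a family $\mathcal A$ has a superexpressive architecture for $d=1$. Then there is $C=C(\mathcal A)$ such that, for all integers $d,r\ge1$, it has a $d$-input superexpressive architecture of depth at most $Cr$ and size at most $Cd^{1+2^{-r}}$.*

This applies to $\{\sin,\arcsin\}$, to $\{\sigma_3\}$ and to the activation of Zhang et al. (2022). For $d\ge4$, the choice $r=\lceil\log_2\log_2d\rceil$ gives size at most $2Cd$. We derive the theorem from an exact representation.

**Theorem 4.** *There is an absolute constant $C$ such that, for all $d,r\ge1$, some superposition of depth at most $Cr$ and size at most $Cd^{1+2^{-r}}$ computes functions $z_1,\dots,z_n$, $n\le Cd$, with the following property. Every $f\in C(I^d)$ can be written as*
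$$f(\mathbf x)=\sum_{v=1}^ng_v(z_v(\mathbf x)),\qquad g_v\in C(\mathbb R).\tag{1}$$

*Proof of Theorem 3.* We first remove any direct input–output connection from the univariate architecture. Given $g\in C(I)$, rescale the input and approximate $g(|x|)$ on $[-1,1]$ by a network $ax+h(x)$, where $ax$ is the contribution of that connection. Then $(h(x)+h(-x))/2$ approximates $g$ on $I$. Hence two copies without the direct connection form a superexpressive architecture $\mathcal N$.

In the superposition (1), replace each hidden neuron by the hidden neurons of a copy of $\mathcal N$. Replace each connection by all connections between the two corresponding groups. Size and depth grow by factors depending only on $\mathcal N$.

Let each copy approximate its activation on a compact interval whose interior contains the range of the exact argument. By induction along the graph, as these approximations improve, all arguments stay in their intervals and all signals converge uniformly. ∎

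*Proof of Theorem 4.* We build a circuit of continuous gates with boundedly many arguments (Step 1). We show that generic gates give (1) (Steps 2–5), and then reduce the depth (Step 6).

**Step 1: the circuit.** Put $\gamma=10^{-8}$, $n_0=10^8d$ and $n_{j+1}=\lceil3n_j/4\rceil$, stopping at the first $J$ with $n_J<20$. Then $\frac34n_j\le n_{j+1}\le\frac45n_j$. Take disjoint sets $V_0,\dots,V_J$ with $|V_j|=n_j$.

Each $v\in V_j$ will have a nonempty *sample* $N_i(v)\subset V_i$ in every level with $|i-j|\le1$. For $S\subset V_i$ write
$$\mu(S)=\frac{|S|}{n_i},\qquad \mu_v(S)=\frac{|S\cap N_i(v)|}{|N_i(v)|}.$$
Say that $v$ *misjudges* $S$ if $|\mu_v(S)-\mu(S)|>\gamma$.

**Lemma 1.** *There are samples, of size bounded by an absolute constant, such that each $S\subset V_i$ is misjudged by at most $\gamma|S|$ vertices of $V_j$ whenever $|i-j|\le1$.*

*Proof.* For fixed even $D\ge4$ and all large $n$, there is a $D$-regular graph on $n$ vertices whose nontrivial eigenvalues have modulus at most $3\sqrt D$ (Alon, 2021). Take $D\ge18\gamma^{-3}$ and put such a graph on $V_i$. Map $V_j$ to $V_i$ at most two-to-one, and let $N_i(v)$ be the neighborhood of the image of $v$. Then
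$$\sum_{v\in V_j}(\mu_v(S)-\mu(S))^2\le\frac{18}{D}|S|\le\gamma^3|S|,$$
which gives the claim. For the finitely many smaller values of $n_i$, take $N_i(v)=V_i$. ∎

Fix affine maps $\ell_v:I^d\to I$, $v\in V_0$, any $d$ of which have linearly independent linear parts. We will choose them in Step 6. The circuit has descending signals $y_v$ and ascending signals $z_v$:
$$\begin{aligned}
y_v&=\Phi_v(\ell_v(\mathbf x)),&&v\in V_0,\\
y_v&=\Phi_v\big((y_w)_{w\in N_j(v)}\big),&&v\in V_{j+1},\\
z_v&=\Psi_v\big((y_w)_{w\in V_J}\big),&&v\in V_J,\\
z_v&=\Psi_v\big((y_w)_{w\in N_j(v)},\,(y_w,z_w)_{w\in N_{j+1}(v)}\big),&&v\in V_j,\ j<J.
\end{aligned}$$
The *gates* $\Phi_v,\Psi_v$ are continuous maps from unit cubes to $I$. Tuples of gates form a complete metric space under the uniform norm.

Given $\epsilon>0$, call $\mathbf x,\mathbf x'$ *far* if $\|\mathbf x-\mathbf x'\|\ge\epsilon$. Call a tuple of gates *$\epsilon$-separating* if there are $\eta>0$ and sets $A(\mathbf x)\subset V_0$, $\mathbf x\in I^d$, such that
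$$\mu(A(\mathbf x))\ge\tfrac34,\qquad |z_v(\mathbf x)-z_v(\mathbf x')|\ge\eta\ \text{ for far }\mathbf x,\mathbf x'\text{ and }v\in A(\mathbf x)\cap A(\mathbf x').\tag{2}$$
This condition is open, since the signals depend continuously on the gates. In Steps 2–4 we show that it is dense. We start from any tuple and change each gate once, by an arbitrarily small amount, in the order of computation.

**Step 2: rounding the descending gates.** For all small $h$ and all far $\mathbf x,\mathbf x'$, we have $|\ell_v(\mathbf x)-\ell_v(\mathbf x')|>h$ with fewer than $d$ exceptions $v$. For almost all offsets $\theta_v$, no $\mathbf x$ satisfies $d+1$ of the conditions $\ell_v(\mathbf x)\in\theta_v+h\mathbb Z$. By compactness, this remains true for small neighborhoods of these grids.

Replace each $\Phi_v$, $v\in V_0$, by a nearby continuous staircase with ramps in these neighborhoods and distinct step heights. Let $\Lambda_v$ be its set of step heights, and let $M_0(\mathbf x)$ be the set of $v$ for which $\ell_v(\mathbf x)$ lies on a ramp. Then $|M_0(\mathbf x)|\le d=\gamma n_0$.

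For the other levels we use a multivariate analog of a staircase.

**Lemma 2.** *Let $\Phi_v$, $v\in U$, be finitely many gates, where $\Phi_v$ reads the coordinates $N(v)\subset W$ of a point $\mathbf p\in I^W$. Let finite sets $\Lambda_w\subset I$ ($w\in W$), an integer $T\ge1$ and $\rho>0$ be given. Then there are*

- *gates $\widetilde\Phi_v$ with the same arguments and $\|\widetilde\Phi_v-\Phi_v\|\le\rho$, and finite sets $\Lambda_v\subset I$;*
- *compact sets $K_w\subset\mathbb R\setminus\Lambda_w$, and numbers $\rho\ge\tau_0>\dots>\tau_T>0$;*
- *for each $\mathbf p$, a set $M(\mathbf p)\subset U$ and injections $\pi_{t,\mathbf p}:M(\mathbf p)\to W$, $1\le t\le T$,*

*with the following properties.*

*(a) If $v\notin M(\mathbf p)$, then $\widetilde\Phi_v(\mathbf p)\in\Lambda_v$. If also $v\notin M(\mathbf p')$ and $\widetilde\Phi_v(\mathbf p)=\widetilde\Phi_v(\mathbf p')$, then $|p_u-p'_u|\le\tau_0$ for all $u\in N(v)$.*

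*(b) If $w=\pi_{t,\mathbf p}(v)$, then $[p_w-\tau_t,p_w+\tau_t]\subset K_w$.*

*(c) If $w=\pi_{t,\mathbf p}(v)=\pi_{t,\mathbf p'}(v')$ and $|p_w-p'_w|\le\tau_t$, then $v=v'$ and $|p_u-p'_u|\le\tau_{t-1}$ for all $u\in N(v)$.*

The proof is in Appendix A. We call the gates in $M(\mathbf p)$ *moving*. By (a), the output of a gate that is not moving reveals its arguments. By (c), a moving gate is also informative: one of its arguments reveals all the others, at the next coarser scale.

Suppose that level $j$ has been rounded. Let $\delta_j>0$ be smaller than all gaps in the sets $\Lambda_w$, $w\in V_j$. If $j<J$, apply Lemma 2 to the descending gates of level $j+1$, with $\rho\le\delta_j$ and $T=n_0$. Substituting $\mathbf p=(y_w(\mathbf x))_{w\in V_j}$ gives sets $M_{j+1}(\mathbf x)$ and injections $\pi_{t,\mathbf x}$. Put $K_w=\varnothing$ for $w\in V_J$, and define
$$H_j(\mathbf x)=\{w\in V_j:y_w(\mathbf x)\in K_w\},\qquad X_j=\{\mathbf x\in I^d:\mu(H_i(\mathbf x))\le100\gamma\text{ for all }i\le j\}.$$
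By (a) and (b),
$$H_j(\mathbf x)\subset M_j(\mathbf x),\qquad |M_{j+1}(\mathbf x)|\le|H_j(\mathbf x)|.$$
Hence $X_0=I^d$, and
$$|M_i(\mathbf x)|\le134\gamma n_j\qquad(\mathbf x\in X_j,\ i\ge j).\tag{3}$$

For far $\mathbf x,\mathbf x'\in X_j$ we claim that
$$\mu(E_j)\ge\tfrac12,\qquad\text{where }E_j=\{w\in V_j:|y_w(\mathbf x)-y_w(\mathbf x')|>\delta_j\}.\tag{4}$$
Indeed, $E_0$ omits at most $3d$ vertices. Suppose that $\mu(E_i)\ge\frac12$ and $i<j$. By (a), a vertex of $V_{i+1}$ belongs to $E_{i+1}$ unless it misjudges $E_i$ or moves at $\mathbf x$ or $\mathbf x'$. This excludes at most $201\gamma n_i<n_{i+1}/2$ vertices, which proves (4).

**Step 3: many moving gates reveal the input.** Fix $j<J$, and let $\tau_t,\pi_{t,\mathbf x}$ refer to the rounding of level $j+1$. For $\mathbf x\in X_j$, call every vertex *$0$-good*. For $t=1,\dots,T$, put
$$G_t(\mathbf x)=\{\pi_{t,\mathbf x}(v):v\in M_{j+1}(\mathbf x)\text{ is }(t-1)\text{-good at }\mathbf x\}\subset V_j,$$
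and call $v\in V_j\cup V_{j+1}$ *$t$-good at $\mathbf x$* if
$$\mu_v(G_t(\mathbf x))\ge69\gamma,\qquad\mu_v(H_j(\mathbf x))\le101\gamma.$$

**Lemma 3.** *(i) If $\mathbf x\in X_j$ and $\mu(M_{j+1}(\mathbf x))\ge97\gamma$, then at most $2\gamma n_j$ vertices of $V_j$ fail to be $T$-good at $\mathbf x$.*

*(ii) If $\mathbf x,\mathbf x'\in X_j$ are far and $v\in V_j$ is $T$-good at both, then $|y_w(\mathbf x)-y_w(\mathbf x')|>\tau_T$ for some $w\in N_j(v)$.*

*Proof.* (i) Suppose that at most $2\gamma n_j$ vertices of $V_{j+1}$ fail to be $(t-1)$-good, as is true for $t=1$. By injectivity,
$$|G_t(\mathbf x)|\ge97\gamma\cdot\tfrac34n_j-2\gamma n_j\ge70\gamma n_j.$$
So a vertex is $t$-good unless it misjudges $G_t(\mathbf x)$ or $H_j(\mathbf x)$. Each of $V_j,V_{j+1}$ has at most $2\gamma n_j$ such vertices. The claim follows by induction.

(ii) Assume the contrary. Let $Z_t$ be the set of $w\in V_j$ with $|y_w(\mathbf x)-y_w(\mathbf x')|\le\tau_t$. Put $Q_T=\{v\}$. For $t<T$, let $Q_t$ consist of those $u\in V_{j+1}$ that are $t$-good at both points and satisfy $N_j(u)\subset Z_t$. For $t\ge1$, put
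$$P_t=G_t(\mathbf x)\cap G_t(\mathbf x')\cap Z_t.$$

Let $t\ge1$ and $u\in Q_t$. By (b), both $N_j(u)\cap G_t(\mathbf x)$ and $N_j(u)\cap G_t(\mathbf x')$ lie in $H_j(\mathbf x')$. Therefore
$$\mu_u(P_t)\ge(69+69-101)\gamma=37\gamma.$$
So either $\mu(P_t)\ge36\gamma$, or every $u\in Q_t$ misjudges $P_t$ and $|Q_t|\le\gamma|P_t|$. By (c), the map $\pi_{t,\mathbf x}^{-1}$ sends $P_t$ injectively into $Q_{t-1}$. Hence
$$|Q_{t-1}|\ge\min(36\gamma n_j,\ |Q_t|/\gamma).$$

Since $\gamma^{-T}\ge n_j$, we get $|Q_0|\ge36\gamma n_j$. But $Z_0$ is disjoint from $E_j$, so by (4) every vertex of $Q_0$ misjudges $E_j$. This gives $|Q_0|\le\gamma n_j$, a contradiction. ∎

The $T$ rounds of this argument use the same connections at different scales, so they add nothing to the size or depth.

**Step 4: rounding the ascending gates.** For $j=J,\dots,0$, apply Lemma 2 to the gates $\Psi_v$, $v\in V_j$, with one scale and with a small $\rho$ specified below. As the given finite sets, use those already attached to the signals that these gates read. Let $M'_j(\mathbf x)$ be the resulting set of moving gates. The symbols $T,\tau_T,K_w$ keep their meaning from Steps 2 and 3.

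By (b), distinct moving gates are assigned distinct signals lying outside their finite sets. Thus
$$|M'_j|\le|M_j|+|M_{j+1}|+|M'_{j+1}|,$$
where terms with index $J+1$ vanish. For $\mathbf x\in X_j$, combining (3) with $|M_i|\le n_i\le0.8^{i-j}n_j$ gives
$$|M'_j(\mathbf x)|\le2\sum_{i\ge j}|M_i(\mathbf x)|\le2\sum_{i\ge j}\sqrt{134\gamma n_jn_i}<0.03\,n_j.\tag{5}$$

By downward induction we construct $\eta_j>0$ and sets $A_j(\mathbf x)\subset V_j\setminus M'_j(\mathbf x)$ that satisfy (2) for points of $X_j$. For the inequality in (2), it suffices that the argument vectors of $\Psi_v$ at the two points differ by more than $\rho$. By (a), the outputs are then distinct elements of a finite set, and we take $\eta_j$ below all gaps in these sets.

For $j=J$, take $A_J=V_J\setminus M'_J$ and $\rho\le\delta_J$, and use (4) and (5).

Let $j<J$. For $w\in V_{j+1}$, choose a continuous $\chi_w:\mathbb R\to I$ equal to 1 on $K_w$ and to 0 on $\Lambda_w$. For $v\in V_j$, let $s_v(\mathbf x)$ be the mean of $\chi_w(y_w(\mathbf x))$ over $w\in N_{j+1}(v)$. Then
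$$\mu_v(H_{j+1}(\mathbf x))\le s_v(\mathbf x)\le\mu_v(M_{j+1}(\mathbf x)).$$
For $\mathbf x\in X_j$, let $A_j(\mathbf x)$ consist of the vertices $v\in V_j\setminus M'_j(\mathbf x)$ that satisfy both implications:

- (A) if $s_v(\mathbf x)\le99\gamma$, then $\mathbf x\in X_{j+1}$ and $\mu_v(A_{j+1}(\mathbf x))>\frac12$;
- (B) if $s_v(\mathbf x)\ge98\gamma$, then $v$ is $T$-good at $\mathbf x$.

Implication (A) can fail only if $v$ misjudges $H_{j+1}(\mathbf x)$, or if $\mathbf x\in X_{j+1}$ and $v$ misjudges $A_{j+1}(\mathbf x)$. Implication (B) can fail only if $v$ misjudges $M_{j+1}(\mathbf x)$, or if Lemma 3(i) applies and $v$ is one of its exceptions. With (5), this gives $\mu(A_j(\mathbf x))\ge0.97-5\gamma>\frac34$.

Choose $\rho<\min(\eta_{j+1},\tau_T)$ so that each $\chi_w$ varies by less than $\gamma$ over distances up to $\rho$ in $I$. Let $\mathbf x,\mathbf x'\in X_j$ be far, and let $v\in A_j(\mathbf x)\cap A_j(\mathbf x')$. Suppose that the argument vectors of $\Psi_v$ differ by at most $\rho$. Then $s_v(\mathbf x)$ and $s_v(\mathbf x')$ are both at most $99\gamma$, or both at least $98\gamma$.

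In the first case, (A) gives some $w\in N_{j+1}(v)\cap A_{j+1}(\mathbf x)\cap A_{j+1}(\mathbf x')$, and $z_w$ differs at the two points by at least $\eta_{j+1}$. In the second case, (B) and Lemma 3(ii) give an argument $y_w$ that differs by more than $\tau_T$. Both conclusions contradict our supposition.

This completes the induction. Since $X_0=I^d$, the rounded tuple is $\epsilon$-separating.

**Step 5: the representation.** By Baire's theorem, some tuple is $1/k$-separating for all $k\in\mathbb N$. Fix it. Given $f$ with $\|f\|=1$, choose $\epsilon=1/k$ so that $f$ varies by at most $0.1$ between points that are not far.

For each $v\in V_0$, choose finitely many $\mathbf x_i$ with $v\in A(\mathbf x_i)$ whose values $z_v(\mathbf x_i)$ form an $\eta/2$-net of $\{z_v(\mathbf x):v\in A(\mathbf x)\}$. Put
$$\lambda_i(s)=\max(0,\eta-|s-z_v(\mathbf x_i)|),\qquad h_v(s)=\frac{\sum_i\lambda_i(s)f(\mathbf x_i)}{\max(\eta/2,\sum_i\lambda_i(s))}.$$
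Then $\|h_v\|\le1$. If $v\in A(\mathbf x)$, then by (2) the number $h_v(z_v(\mathbf x))$ is a convex combination of values of $f$ at points not far from $\mathbf x$. Hence
$$\Big\|f-\frac1{n_0}\sum_{v\in V_0}h_v\circ z_v\Big\|\le0.1+\frac14\cdot2=0.6.$$
Repeating this for the remainder and summing the geometric series gives (1).

**Step 6: merging layers.** Let $B\ge2$ be an absolute bound on the number of arguments of a gate, and let $i<k$. Each $y_v$ of level $k$ is a continuous function of at most $B^{k-i}$ descending signals of level $i$. Each $z_v$ of level $i$ is a continuous function of descending signals of level $i$ and ascending signals of level $k$. It needs at most $B^{2(k-i)}$ of them, because the paths leading from them have length at most $2(k-i)$. By KST, both transitions between levels $i$ and $k$ have superpositions of depth 3 and size $O(n_iB^{4(k-i)})$.

The levels shrink geometrically, so we can afford longer and longer transitions. Choose $c>0$ with $B^{4c}\le1.1$, put $m=2^{-r}\log_2d$, and compute only the levels
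$$j_0=0,\qquad j_{a+1}=\min\big(J,\ j_a+\lceil c(j_a+m+1)\rceil\big).$$
The transitions between $j_a$ and $j_{a+1}$ have size
$$O\big(d\cdot0.8^{j_a}\,1.1^{j_a+m}\big)=O\big(d^{1+2^{-r}}\,0.88^{j_a}\big),$$
and these sizes sum to $O(d^{1+2^{-r}})$. The quantity $j_a+m+1$ grows by a factor of at least $1+c$ at each step except the last. Since $J=O(1+\log d)$, we have $(J+m+1)/(m+1)=O(2^r)$, so there are $O(r)$ steps. The descending gates of level 0 and the ascending gates of level $J$ add size $O(d)$ and bounded depth.

It remains to compute the maps $\ell_v$. An *$n$-superconcentrator* is an acyclic graph with $n$ inputs and $n$ outputs in which, for every $k$, any $k$ inputs are joined to any $k$ outputs by $k$ vertex-disjoint paths. There are such graphs with depth 2 and $O(n\log^2n)$ edges (Pippenger, 1982). There are also such graphs with $O(n)$ edges and depth $O(\log\log n)$, and indeed much smaller depth (Dolev et al., 1983). Take $n=n_0$, and use the first kind if $2^r\le\sqrt{\log_2d}$ and the second otherwise. In both cases the depth is $O(r)$ and the size is $O(d^{1+2^{-r}})$.

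As in Valiant (1977), place linear neurons at the vertices. Feed $\mathbf x$ to $d$ of the inputs and zero to the others. Each $d\times d$ minor of the resulting matrix is a polynomial in the weights. It is nonzero, since unit weights on suitable disjoint paths and zero weights elsewhere give a permutation matrix. For generic weights, all these minors are therefore nonzero. Rescaling and shifting the outputs into $I$ gives the maps $\ell_v$. ∎

The constant in the depth bound is large. For a prescribed small number of layers, a simpler construction gives explicit exponents. Let $\sigma$ be the analytic sigmoid of Maiorov & Pinkus (1999). Their construction shows that one hidden layer of three $\sigma$-neurons is superexpressive for $d=1$.

**Theorem 5.** *For fixed $L\ge2$ and all $d\ge2$, the activation $\sigma$ has a superexpressive architecture with $L$ hidden layers, no skip connections and $O(d^{1+1/(L-1)}\log d)$ neurons.*

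*Proof.* Put $b=\lceil d^{1/(L-1)}\rceil$ and add dummy variables so that there are $b^{L-1}$. Place the variables at the leaves of a $b$-ary tree. A node of height $l\ge1$ has $32b^l$ signals. Each signal is a mean of *edge functions* $I\to I$, one for each of its sources. At height 1, the sources are the $b$ variables. At greater heights, they are a list of $s=\lceil38+\log_2b^{L-1}\rceil$ signals from each child.

Put $k=b^{l-1}$. We choose the lists so that, for each set $S$ of at most $2k$ signals of a child, fewer than $k$ lists have at least half of their entries in $S$. A uniformly random list has that many entries in $S$ with probability at most $2^s16^{-s/2}=2^{-s}$. So random lists violate the requirement with probability at most $2^{32k}(32b^l)^k2^{-sk}<1$.

Given $\epsilon$, replace the edge functions, from the leaves upward, by nearby staircases with rationally independent step heights. For edges leaving the same source, make the ramps pairwise disjoint. Say that a signal *moves* if one of its edges is on a ramp. Otherwise its value lies in a finite set and determines the step of each edge. Let the ramps of its outgoing edges avoid this finite set, and make all steps shorter than its gaps and than $\epsilon$.

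Each variable or moving signal then causes at most one signal of the parent to move. So at most $b^l$ signals move at a node of height $l$. Call a signal *valid* if it does not move and, for $l\ge2$, more than half of each of its lists is valid. By induction, at most $b^l+bk=2b^l$ signals of the node are invalid.

Suppose that a signal is valid at two points that are far in the variables below its node. Then its two values differ. This is clear at height 1. At greater heights, the points are far below some child, the two majorities in that child's list share an entry, and induction applies.

So (2) holds at the root, and Step 5 gives (1). This superposition has $L-1$ layers of edge functions and one layer of functions $g_v$, with $O(b^Ls)$ functions in each layer. Replace each function by three $\sigma$-neurons. ∎

## 3. Absence of superexpressiveness for small networks

Cheng et al. (2026) show, for $d=2$ and without skip connections, that continuous activations cannot attain their count $d+1$. The next theorem gives a gap that grows with $d$, at any depth and with arbitrary connections. The argument is a topological variant of the information transfer bound of Abelson (1980).

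**Theorem 6.** *For $d\ge2$, a superexpressive architecture with continuous activations has at least $2d-2$ hidden neurons.*

*Proof.* Let $\mathbf c$ be the center of the cube. For orthogonal vectors $\mathbf p,\mathbf e$ of Euclidean length $1/4$, put
$$\Delta_{\mathbf p,\mathbf e}f(t)=f(\mathbf c+\mathbf p+t\mathbf e)-f(\mathbf c-\mathbf p+t\mathbf e),\qquad t\in I.$$
Polynomials of degree at most $4d+3$ interpolate arbitrary data at $4d+4$ distinct points. So, for fixed $(\mathbf p,\mathbf e)$, equality of the values of $\Delta_{\mathbf p,\mathbf e}f$ at $2d+2$ fixed arguments imposes $2d+1$ independent linear conditions on such a polynomial. The pairs $(\mathbf p,\mathbf e)$ form a compact algebraic set of dimension at most $2d$. By counting dimensions, some polynomial $f$ violates these conditions for every pair. By compactness, all the functions $\Delta_{\mathbf p,\mathbf e}f$ then have oscillation at least some $\kappa>0$.

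Let $F$ be computed with at most $2d-3$ hidden neurons, listed in the order of computation. The first $d-1$ of them (or all, if there are fewer) depend on at most $d-1$ linear forms of $\mathbf x$. They are therefore constant along some direction $\mathbf e$.

For each of the at most $d-2$ remaining neurons, let $a_k(\mathbf x)$ be the part of its argument contributed by the inputs and by the first group. Along $\mathbf e$, the function $a_k$ is affine, with a slope independent of $\mathbf x$. The Borsuk–Ulam theorem on the $(d-2)$-sphere in $\mathbf e^\perp$ gives $\mathbf p$ with $a_k(\mathbf c+\mathbf p)=a_k(\mathbf c-\mathbf p)$ for all $k$.

By induction, each remaining neuron has equal outputs at the two points $\mathbf c\pm\mathbf p+t\mathbf e$, for every $t$. Thus $\Delta_{\mathbf p,\mathbf e}F$ is constant, and $\|F-f\|\ge\kappa/4$. ∎

## 4. Discussion

The quadratic size in Theorem 1 can be made nearly linear at bounded depth, and linear at depth $O(\log\log d)$. By Theorem 6, the linear order cannot be improved. These are existence results: the constants are enormous, and we do not bound the weights.

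Two questions remain. First, we have not proved that the trade-off in Theorem 3 is optimal. Does depth $L$ with continuous activations force $d^{1+c^{-L}}$ neurons for some constant $c$? Second, the smallest number of hidden neurons with continuous activations lies between $2d-2$ and $Cd$, and we do not know its leading constant.

## Appendix A. Proof of Lemma 2

Choose $\tau_0\le\rho$ so that each gate varies by at most $\rho/2$ over distances up to $\tau_0$. For $t=1,\dots,T$ in turn, cover each cube $I^{N(v)}$ by a finite ordered list of open axis-parallel boxes that meet it and have diameter less than $\tau_{t-1}/8$. Call the endpoints of their sides in direction $w$ the *marks of scale $t$ on $w$*.

Enlarge the boxes slightly, keeping the diameter bound, so that for each $w$ these marks lie outside $\Lambda_w$ and are pairwise distinct over all boxes of all gates. Choose $\tau_t\le\tau_{t-1}/8$ so that the marks are more than $3\tau_t$ away from each other and from $\Lambda_w$. Let $K_w$ be the union over $t$ of the closed $2\tau_t$-neighborhoods of the marks of scale $t$ on $w$.

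Fix a point of the cube in each box. Let $R_{t,v}$ send a point to the chosen point of the first box of scale $t$ that contains it. This map displaces points by at most $\tau_{t-1}/8$, and it is constant on connected sets that avoid the facets of these boxes. Let $c_v$ be an injection from the finite range of $R_{1,v}$ to $I$ that is within $\rho/2$ of $\Phi_v$. Let $\Lambda_v$ be its range.

When discussing gate $v$, we identify $\mathbf p$ with its restriction to $N(v)$. Let $B(\mathbf p,a)$ be the part of $I^{N(v)}$ within distance $a$ of $\mathbf p$. Define $\widetilde\Phi_v(\mathbf p)$ as the mean of
$$c_v\circ R_{1,v}\circ\dots\circ R_{T,v}$$
over $B(\mathbf p,\tau_T/2)$. This is a continuous gate. Summing the displacements gives
$$R_{t+1,v}\circ\dots\circ R_{T,v}\big(B(\mathbf p,\tau_T/2)\big)\subset B(\mathbf p,\tau_T/2+\tau_t/7),\qquad0\le t\le T.\tag{6}$$
The last radius is less than $\tau_t$, and less than $\tau_0/2$ when $t=0$. In particular, $\|\widetilde\Phi_v-\Phi_v\|\le\rho$.

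Put $v\in M(\mathbf p)$ if, for every $t\ge1$, the point $\mathbf p$ is within $\tau_t$ of a facet of a box of scale $t$ belonging to $v$. Choose one such facet, and let $\pi_{t,\mathbf p}(v)$ be its normal direction $w$. Then $p_w$ is within $\tau_t$ of a mark belonging to $v$, which proves (b). At most one mark of scale $t$ is this close to $p_w$, so $\pi_{t,\mathbf p}$ is injective.

In (c), the two marks are within $3\tau_t$ of each other, so they coincide. They therefore belong to the same box of the same gate. Both points are within $\tau_t$ of this box, and $\tau_{t-1}/8+2\tau_t\le\tau_{t-1}$.

Finally, let $v\notin M(\mathbf p)$. Then some $R_{t,v}$ is constant on $B(\mathbf p,\tau_t)$. By (6), the map $R_{1,v}\circ\dots\circ R_{T,v}$ is constant on $B(\mathbf p,\tau_T/2)$, with a value $\mathbf q$ within $\tau_0/2$ of $\mathbf p$. So $\widetilde\Phi_v(\mathbf p)=c_v(\mathbf q)$, and (a) follows because $c_v$ is injective. ∎
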